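# Valid Selection under Conditional Coverage: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Reporting the smallest of $K$ prediction sets can multiply their miscoverage $\alpha$ by $K$. We determine how much of this factor conditional coverage removes. If every set has exact coverage given any $d$ of the $K$ sizes, the worst-case miscoverage is of order $\min\{1,\alpha(1+K/d^2)\}$, and selection is asymptotically free if and only if $d\gg\sqrt K$. We express the worst case exactly as a moment problem and derive a rule that is minimax among all rules based on sizes. We then consider arbitrary guarantees with $N$ groups or test functions, when the user may compare any subset of the predictors. The best achievable factor is of order $1+K/\log^2N$. Polynomially many groups therefore leave the Bonferroni factor intact up to logarithms, while $\exp(\Theta(\sqrt K))$ are necessary and sufficient to make it constant. Finally, if each of $n$ calibration points is evaluated by only $d<K$ predictors, the selected set can be recalibrated consistently if and only if $d\min\{d,\log n\}\gg K$.

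## 1 Introduction

Conformal prediction turns any model into a set that misses the label with a prescribed probability $\alpha$ (Vovk et al., 2005). A user who is offered $K$ such sets will want the smallest one at each test point. This choice can raise the miscoverage to $K\alpha$, because a set may be small precisely when it is wrong. Hegazy et al. (2025) control the loss by restricting the user. They prove that an $(\eta,\tau)$-stable rule has miscoverage at most $\alpha e^\eta+\tau$, and that this is tight under marginal coverage.

The alternative is to ask more of the predictors. Coverage conditional on all the features would make every selection valid, but it cannot be attained nontrivially without assumptions (Vovk, 2012; Barber et al., 2021). Coverage conditional on finitely many groups or test functions can be attained. We ask how much of it is needed before the user can simply take the smallest set.

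**Contributions and outline.** After the preliminaries in Section 2, we study in Section 3 coverage conditional on any $d$ of the sizes. Valid selection reduces exactly to a one-dimensional moment problem (Theorem 1). Its solution extends the MinSE rule of Hegazy et al. by replacing a constant stability budget with a polynomial in the rank of the set. The price of taking the smallest set is of order $1+K/d^2$ (Theorem 2).

In Section 4, we allow every linear conditional guarantee, including groups designed with full knowledge of the size functions. With $N$ constraints per predictor, the best possible price over all subsets of predictors is of order $1+K/\log^2N$ (Theorem 3). In particular, no fixed polynomial-size family of groups can replace stability. In Section 5, we drop all coverage assumptions and determine when the smallest set can be recalibrated from partially evaluated data (Theorem 4).

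**Related Work.** Yang and Kuchibhotla (2025) and Liang et al. (2024) select a predictor by average size. Bao et al. (2025), Wang and Wang (2026), and the recalibration method of Hegazy et al. select pointwise. These methods evaluate all candidates on common labeled data. Stable selection and majority voting (Gasparin and Ramdas, 2024) use only the coverage of their inputs, and pay with an inflated level. Hegazy et al. also show that stable selection preserves conditional coverage, with the same inflation. Our question is whether conditional coverage reduces that inflation.

Angelopoulos et al. (2021) and Feldman et al. (2021) treat dependence between size and miscoverage as a defect to be measured or removed. Jung et al. (2023) and Gibbs et al. (2025) obtain coverage over overlapping groups and linear classes. To our knowledge, the price of selection under such guarantees has not been determined.

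Our tools come from other fields. The threshold $\sqrt K$ and the ratio $K/d^2$ appear in approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn et al., 1996), and the same square root governs quantum minimum finding (Dürr and Høyer, 1996). We adapt the dual polynomial of Špalek (2008) and a Ramsey argument from Moran et al. (1985); see also Gravin et al. (2023). Section 4 rests on the approximate rank of disjointness (Razborov, 2003; Aaronson and Ambainis, 2005; Klivans and Sherstov, 2010) and the pattern matrix method (Sherstov, 2011). Section 5 uses a degree–weight trade-off as in Servedio et al. (2012), and moment matching as in species estimation and population recovery (Orlitsky et al., 2016; Polyanskiy et al., 2017). We prove the versions of these tools that we need.

## 2 Preliminaries in Conformal Prediction

Throughout, $K\ge2$ and $0<\alpha\le1/2$. The letters $c,C$ denote positive absolute constants.

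**Selection.** The predictors output sets $C_1(X),\dots,C_K(X)$, with miss indicators $E_k=\mathbb 1\{Y\notin C_k(X)\}$. The user sees a vector $\xi\in[0,1]^K$ of sizes. These may be the actual sizes or proxies computed before calibration. A *rule* draws an index from a probability vector $p(\xi)$ using independent randomness, so its miscoverage is $\mathbb E\sum_kp_k(\xi)E_k$.

A *model* is a joint law of $(X,\xi,E)$. Every finitely supported law of $(\xi,E)$ with sizes in $(0,1)$ arises from actual sets: take $X=\xi$ and $C_k(x)=\{y\in[0,1]^K:y_k\le x_k\}$, and draw $Y_k$ below or above $x_k$ as required.

We order the predictors by size, breaking ties by index. The *rank* $R_k\in\{0,\dots,K-1\}$ is the number of predictors that precede $k$. The *smallest set* is the one of rank $0$.

**Conditional Coverage.** Given a linear space $\mathcal F_k$ of bounded functions, predictor $k$ has exact coverage over $\mathcal F_k$ if
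$$\mathbb E[g(X)(E_k-\alpha)]=0\qquad\text{for all }g\in\mathcal F_k.\tag{1}$$
Spans of indicators give group-conditional coverage. The randomized method of Gibbs et al. (2025) attains (1) in finite samples for any fixed finite-dimensional space. Our lower bounds hold under exact coverage, and hence also under approximate or one-sided guarantees.

## 3 Smallest Set Selection under Size-Conditional Coverage

A natural remedy for selection bias is to make each set's coverage independent of its own size. This is not enough.

**Example 1** (Size-stratified coverage). Let $a=K\alpha/(1-\alpha+K\alpha)$. With probability $1-a$, all sets are small and cover. With probability $a$, one uniformly chosen set is small and misses, while the others are large and each miss with probability $\alpha$. Every set misses with probability exactly $\alpha$ given its own size. Yet the smallest set misses with probability $a$, which tends to one as $K$ grows.

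We therefore condition on several sizes at once.

**Definition 1** (Coverage of order $d$). For $1\le d\le K$, a model has *order $d$* if $\mathbb P\{E_k=1\mid \xi_I\}=\alpha$ almost surely, for every $k$ and every $I\subseteq[K]$ with $|I|\le d$.

At order $K$ every rule is valid. At order $d$, the user may safely take the smallest of $d$ randomly chosen sets. We will see that much more is allowed.

### 3.1 Valid Selection via Rank Polynomials

A *rank rule* is a probability vector $f$ on $\{0,\dots,K-1\}$. It reports the set of rank $r$ with probability $f(r)$. Let $\mathcal P_d$ denote the polynomials of degree less than $d$, viewed as vectors on the ranks, with $\langle f,g\rangle=\sum_rf(r)g(r)$. Define
$$\mathcal B_d=\{\beta\in[0,1]^K:\ \beta-\alpha\perp\mathcal P_d\},\qquad V_d(f)=\max_{\beta\in\mathcal B_d}\langle f,\beta\rangle .$$
Here $\beta(r)$ represents the miscoverage of the set of rank $r$.

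**Theorem 1** (Exact price of selection).

(i) In every model of order $d$, the rank rule $f$ has miscoverage at most $V_d(f)$.

(ii) For every $\varepsilon>0$, there is a finitely supported law $\mu$ of sizes, under which ties have probability at most $\varepsilon$, with the following property. Let $p$ be any rule, and let $f_p$ be the law of its selected rank under $\mu$. Then $p$ has miscoverage at least $V_d(f_p)-\varepsilon$ in some model of order $d$ with size law $\mu$.

In words, $V_d(f)$ is exactly the worst-case miscoverage of $f$. Using the numerical sizes does not help in the worst case, and neither does knowing their distribution.

**Corollary 1** (A minimax rule). Fix a target $\bar\alpha\ge\alpha$ and a cost $w(r)$ for each rank, and consider the linear program
$$\begin{aligned}\min_{f,q,s}\quad&\langle f,w\rangle\\ \text{s.t.}\quad& f\in\Delta^{K-1},\quad q\in\mathcal P_d,\quad s\ge0,\quad f\le q+s,\quad \alpha\sum_rq(r)+\sum_rs(r)\le\bar\alpha .\end{aligned}\tag{2}$$
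Its solution $f$ has miscoverage at most $\bar\alpha$ in every model of order $d$. For any rule with this guarantee, the supremum of the expected cost over tie-free size vectors is at least the value of (2).

For $d=1$, writing $q=e^\eta/K$ and $\tau=\sum_r s(r)$ recovers the MinSE constraint with a uniform prior. Each further order of coverage adds one degree to $q$.

### 3.2 The Square-Root Law

Let $W_d=V_d(\delta_0)$ be the worst-case miscoverage of the smallest set. Put
$$\rho_m=\prod_{i=1}^m\frac{K-i}{K+i-1},\qquad \Phi=1+\max\Big\{\sqrt{\rho_d},\ \tfrac14\Big\lfloor\frac{K-1}{d^2}\Big\rfloor\Big\}.$$
Let $h_m$ be the orthogonal projection of $\delta_0$ onto $\mathcal P_m$, and define the rank rule
$$f_d=h_m^2/\|h_m\|^2,\qquad m=\lceil d/2\rceil.\tag{3}$$

**Theorem 2** (Square-root law).

(i) We have
$$\min\{1,\alpha\Phi\}\ \le\ W_d\ \le\ \frac{\alpha}{1-\rho_{\lceil d/2\rceil}}\ \le\ \frac{\alpha}{1-e^{-d^2/(4K)}}.$$
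In particular, $W_d$ is within a factor $4$ of $\min\{1,\alpha(1+K/d^2)\}$. For fixed $\alpha$ and $K\to\infty$, we have $W_d\to\alpha$ if and only if $d/\sqrt K\to\infty$.

(ii) The rule $f_d$ has miscoverage exactly $\alpha$ in every model of order $d$. It reports the smallest set with probability at least $1-e^{-d^2/(4K)}$.

(iii) Suppose a rule has miscoverage at most $\alpha$ in every model of order $d$, and reports the smallest set with probability at least $\pi$ on every tie-free size vector. Then $\pi\le1/\Phi\le4d^2/K$.

Thus coverage given $d$ sizes at a time protects a search among roughly $d^2$ sets. When $K\ge4d^2/\alpha$, the coverage of the smallest set can be arbitrarily close to zero.

### 3.3 Examples and Extensions

**Example 2** (Low and high orders). At order one, $W_1=\min\{1,K\alpha\}$, as under marginal coverage. At order three, $f_3(r)\propto(2K-1-3r)^2$ reports the smallest set with probability about $4/K$, against $3/K$ for the best of three random sets. For $K=1000$, $d=100$ and $\alpha=0.1$, the smallest set misses with probability less than $0.109$.

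The gain extends to MinSE with an arbitrary prior $b$. MinSE minimizes $\sum_kp_k\xi_k$ over probability vectors with $p_k\le e^\eta b_k+s_k$, where $s\ge0$ and $\sum_ks_k\le\tau$. We take the solution that fills these capacities in order of rank.

**Proposition 1** (MinSE under conditional coverage). In every model of order $d$, and for every $K$ and $b$, MinSE has miscoverage at most $16\alpha\max\{1,e^\eta/d^2\}+\tau$.

The square in these results depends on coverage being exact.

**Proposition 2** (Conservative coverage). If the equality in Definition 1 is replaced by "$\le\alpha$", the worst-case miscoverage of the smallest set is exactly $\min\{1,\alpha K/d\}$.

In the last setting of Example 2, allowing the predictors to overcover therefore raises the worst case from below $0.109$ to $1$.

## 4 Extension to Arbitrary Conditional Guarantees

Definition 1 is one choice of conditioning, and better-designed groups might achieve more. If it is known which predictors will be compared, one group per predictor suffices, namely the event that it wins. A provider, however, may not know which competitors a user will consult. We therefore require protection for every subset of the predictors.

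Fix a size map $\xi:\mathcal X\to[0,1]^K$. A *guarantee of dimension $N$* is a list $\mathcal F=(\mathcal F_1,\dots,\mathcal F_K)$ of spaces of dimension at most $N$. It may depend on the size map in any way, but is fixed before the data distribution. The user chooses a nonempty $S\subseteq[K]$ and reports the smallest set in $S$. Let $W(\mathcal F)$ be the supremum of the miscoverage over all $S$ and all models satisfying (1). Call the size map *rich* if it takes every value in $\{1/3,2/3\}^K$.

**Theorem 3** (The price under any linear guarantee). Let $N\ge K$.

(i) For every size map, some guarantee of dimension $N$ satisfies
$$W(\mathcal F)\le C\alpha\Big(1+\frac K{\log^2N}\Big).$$

(ii) For a rich size map, every guarantee of dimension $N$ satisfies
$$W(\mathcal F)\ge c\min\Big\{1,\ \alpha\Big(1+\frac K{\log^2N}\Big)\Big\}.$$
The same bound holds for every rule that selects within $S$ and always reports a set of minimal size with probability at least $3/4$.

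(iii) For rich size maps, fixed $\alpha$ and $K\to\infty$, we have $\inf_{\mathcal F}W(\mathcal F)\to\alpha$ if and only if $\log N/\sqrt K\to\infty$.

The spaces in (i) are spanned by groups defined by a few size comparisons, so low-order conditioning is optimal up to constants among all linear guarantees. By (ii), a guarantee of polynomial dimension improves on Bonferroni by at most a factor $O(\log^2K)$. This applies to overlapping groups, bins of sizes, and any finite feature map.

Theorem 3 counts constraints. It is not a sample complexity lower bound for every method, since exponentially many groups can be calibrated approximately from few samples. We also do not resolve the case where $\mathcal F$ may depend on the law of $X$.

## 5 Post-selection Calibration from Partial Evaluations

We now make no coverage assumption and calibrate from data. Each predictor has a proxy size $\xi_k(X)$ and a nonconformity score $s_k(X,Y)$. At test time, all sizes are visible. We select the predictor $k^*$ of rank $0$ and report $\{y:s_{k^*}(X,y)\le\hat\theta\}$. Given the calibration data, this set has miscoverage $T(\hat\theta)$, where
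$$T(\theta)=\mathbb P\{s_{k^*}(X,Y)>\theta\}.$$

The threshold is computed from $n$ i.i.d. records. Each record contains only the pairs $(\xi_k,s_k)$ of $d$ predictors, drawn uniformly and independently of the data. Such records arise when each item is shown to a few models or experts. A record usually omits the winner and need not reveal whether it does.

**Theorem 4** (Recalibration threshold). Let $n\ge2$, $1\le d<K$ and $\Lambda=d\min\{d,\log n\}/K$.

(i) There is a threshold $\hat\theta$ with marginal coverage at least $1-\alpha$ under every distribution. Whenever $T$ is continuous, it satisfies $\mathbb E|T(\hat\theta)-\alpha|\le Ce^{-c\Lambda}$.

(ii) For every threshold $\hat\theta$, some distribution with continuous $T$ has $\mathbb E|T(\hat\theta)-\alpha|\ge c\alpha e^{-C\Lambda}$.

The procedure in (i) writes the rule (3) as a signed combination of ranks within a record and inverts the resulting estimate of $T$. The number of predictors that it can handle grows like $d\log n$ until it reaches order $d^2$. By (ii), no amount of data moves this limit.

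## Outline of the Appendix

Appendices A.1, A.2 and A.3 prove the results of Sections 3, 4 and 5, respectively. For a signed measure on a finite set, $\|\cdot\|_1$ is the sum of the absolute masses.

## A Proofs

### A.1 Proofs of Section 3

The converse in Theorem 1 uses sizes of which any $d$ reveal almost nothing beyond their relative order. Such distributions also appear in Gravin et al. (2023).

**Lemma 1.** For every $\delta>0$, there are a finite $\Omega\subset(0,1)$ and random elements $v_0<\dots<v_{K-1}$ of $\Omega$ such that $\|\mathrm{Law}(v_J)-\mathrm{Law}(v_{J_0})\|_1\le\delta$ for every set $J$ of $d$ indices, where $J_0=\{0,\dots,d-1\}$.

*Proof.* By the minimax theorem, the minimum over laws of the sum of these distances equals
$$\max_{(g_J)}\ \min_v\ \sum_J\big(g_J(v_J)-g_J(v_{J_0})\big),$$
where each $g_J$ maps the $d$-subsets of $\Omega$ to $[-1,1]$. Partition $[-1,1]$ into finitely many intervals of length at most $\delta/\binom Kd$. Color each $d$-subset by the list of intervals containing its values under the $g_J$. The number of colors does not depend on $\Omega$. For large $\Omega$, Ramsey's theorem gives a $K$-subset $v$ whose $d$-subsets all have one color. For this $v$, the sum is at most $\delta$. ∎

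**Proof of Theorem 1.** (i) The rank $R_k$ is a sum of indicators, each depending on $\xi_k$ and one other size. For $q\in\mathcal P_d$, it follows that $q(R_k)$ is a sum of functions of at most $d$ sizes. Hence $\mathbb E[q(R_k)(E_k-\alpha)]=0$. Let $\beta(r)$ be the miscoverage of the set of rank $r$. Summing over $k$ gives $\langle q,\beta-\alpha\rangle=0$, so $\beta\in\mathcal B_d$. The rule $f$ has miscoverage $\langle f,\beta\rangle\le V_d(f)$.

(ii) We build an approximate model and then correct it.

*Step 1: an approximate model.* Take $v$ from Lemma 1 and an independent uniform bijection $\pi:[K]\to\{0,\dots,K-1\}$. Let $\nu$ be the law of $\xi=(v_{\pi(k)})_k$. It is tie-free, and $R_k=\pi(k)$. For $\beta\in\mathcal B_d$, define the signed measures
$$m_k^\beta(\xi)=\big(\beta(R_k(\xi))-\alpha\big)\nu(\xi).$$
Fix $I$ with $|I|=d$, and let $\sigma$ be the relative order of $\pi$ on $I$. If $k\notin I$, then $\pi(k)$ is uniform given $\sigma$. If $k\in I$ has relative rank $j$, then
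$$\mathbb P\{\pi(k)=r\mid\sigma\}=\binom rj\binom{K-1-r}{d-1-j}\Big/\binom Kd,\tag{4}$$
which is a polynomial in $r$ of degree $d-1$. In both cases, $\mathbb E[\beta(\pi(k))-\alpha\mid\sigma]=0$.

Given $\pi$, the vector $\xi_I$ is $v_{\pi(I)}$ arranged according to $\sigma$. Replacing $v_{\pi(I)}$ by $v_{J_0}$ changes the $I$-marginal of $m_k^\beta$ by at most $\delta$ in norm, and makes it zero. Thus every marginal of $m_k^\beta$ on at most $d$ coordinates has norm at most $\delta$.

*Step 2: exact correction.* Fix $\omega\in\Omega$. Let $P_I$ push a measure forward by setting all coordinates outside $I$ to $\omega$. Then $P_IP_J=P_{I\cap J}$. Put
$$D_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}P_I,\qquad \mathcal L=\sum_{|J|\le d}D_J .$$
We have $P_ID_J=D_J$ if $J\subseteq I$, and $P_ID_J=0$ otherwise. Also, $\sum_{J\subseteq I}D_J=P_I$. Hence $P_I\mathcal L=P_I$ for $|I|\le d$, and all such marginals of $m_k^\beta-\mathcal Lm_k^\beta$ vanish. By Step 1, $\|\mathcal Lm_k^\beta\|_1\le3^K\delta$.

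Let $\kappa=\alpha^{-1}\sum_\beta\sum_k|\mathcal Lm_k^\beta|$, where $\beta$ runs over the finitely many vertices of $\mathcal B_d$. Choose $\delta$ so that $\|\kappa\|_1\le\varepsilon/2$, and set $\mu=(\nu+\kappa)/(1+\|\kappa\|_1)$. For each vertex $\beta$, define a model with size law $\mu$ and conditionally independent misses by
$$\mathbb P\{E_k=1\mid\xi\}=\alpha+\frac{(m_k^\beta-\mathcal Lm_k^\beta)(\xi)}{(\nu+\kappa)(\xi)}.$$
The numerator lies between $-\alpha(\nu+\kappa)$ and $(1-\alpha)(\nu+\kappa)$, so this is a probability. The vanishing marginals say that the model has order $d$.

In this model, the miscoverage of $p$ differs from $\langle f_p,\beta\rangle$ by at most $\sum_k\|\mathcal Lm_k^\beta\|_1+\|\kappa\|_1\le\varepsilon$. Choosing a vertex that attains $V_d(f_p)$ completes the proof. ∎

**Proof of Corollary 1.** Linear programming duality gives
$$V_d(f)=\min_{q\in\mathcal P_d}\Big\{\alpha\sum_rq(r)+\sum_r(f(r)-q(r))_+\Big\}.$$
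So $f$ is feasible in (2) exactly when $V_d(f)\le\bar\alpha$, and validity follows from Theorem 1(i).

Now let a valid rule $p$ have expected cost at most $w^*$ at every tie-free vector. Apply Theorem 1(ii) with $\varepsilon\to0$, and take a limit point $f$ of the vectors $f_p$. By continuity, $V_d(f)\le\bar\alpha$ and $\langle f,w\rangle\le w^*$. ∎

For Theorem 2, we use the discrete Chebyshev polynomials
$$Q_j^{K}(r)=\sum_{i=0}^j(-1)^i\binom ji\binom{j+i}i\frac{\binom ri}{\binom{K-1}i},\qquad 0\le j<K.\tag{5}$$
They are orthogonal on $\{0,\dots,K-1\}$, with $Q_j^K(0)=1$ and
$$\|Q_j^K\|^2=\frac{(K+j)!\,(K-1-j)!}{(2j+1)\,(K-1)!^2}=\frac{K+j}{(2j+1)\rho_j}\tag{6}$$
(Karlin and McGregor, 1961).

**Lemma 2.** For $1\le m\le K$, we have $h_m(0)=\|h_m\|^2=1-\rho_m$ and $\rho_m\le e^{-m^2/K}$. If $m<K$, then also $\rho_m\ge e^{-m^2/(K-m)}$. Consequently, $f_d\in\mathcal P_d$ and $f_d(0)=1-\rho_{\lceil d/2\rceil}\ge1-e^{-d^2/(4K)}$.

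*Proof.* We have $h_m=\sum_{j<m}Q_j^K/\|Q_j^K\|^2$. By (6), $\|Q_j^K\|^{-2}=\rho_j-\rho_{j+1}$, so the sums for $h_m(0)$ and $\|h_m\|^2$ telescope.

The $i$-th factor of $\rho_m$ equals $(1-x)/(1+x)\le e^{-2x}$, with $x=(2i-1)/(2K-1)$. Its reciprocal is $1+(2i-1)/(K-i)\le e^{(2i-1)/(K-m)}$. Multiplying gives both bounds. Finally, $f_d$ has degree at most $2\lceil d/2\rceil-2<d$. ∎

**Proof of Theorem 2.** Since $f_d\in\mathcal P_d$, every $\beta\in\mathcal B_d$ satisfies $\alpha=\langle f_d,\beta\rangle\ge f_d(0)\beta(0)$. With Lemma 2, this proves (ii) and the upper bound in (i).

For the lower bounds, we construct a vector $\psi$ with
$$\psi\perp\mathcal P_d,\qquad\psi(0)\ge\Phi-1,\qquad|\psi(r)|\le1\ \text{ for }r\ge1.\tag{7}$$
If $d=K$, take $\psi=0$. Otherwise, take the better of the following two candidates.

The first is $(\delta_0-h_d)/\sqrt{\rho_d}$. By Lemma 2, it has unit norm and value $\sqrt{\rho_d}$ at zero.

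For the second, let $H=\lfloor(K-1)/d^2\rfloor$. For each squarefree $a\le H$, define
$$\psi_a=\tfrac12\delta_0+\sum_{j=1}^d(-1)^j\frac{\binom{2d}{d+j}}{\binom{2d}d}\,\delta_{aj^2}.$$
For $q\in\mathcal P_d$, the number $\langle\psi_a,q\rangle$ is a multiple of the $2d$-th finite difference of $j\mapsto q(aj^2)$, so it is zero. Every positive integer has a unique representation $aj^2$ with $a$ squarefree. The supports of the $\psi_a$ therefore meet only at zero. There are at least $H(1-\sum_{p\text{ prime}}p^{-2})\ge H/2$ squarefree integers up to $H$. Hence $\sum_a\psi_a$ is at least $H/4$ at zero and at most $1$ in absolute value elsewhere. This establishes (7).

The vector $\alpha+t\psi$ belongs to $\mathcal B_d$ whenever $0\le t\le\alpha$ and $\alpha+t\psi(0)\le1$. The largest such $t$ gives $W_d\ge\min\{1,\alpha\Phi\}$. The factor $4$ follows from $\Phi\ge(3+K/d^2)/4$ and $1/(1-e^{-x})\le1+1/x$.

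If $d^2/K\to\infty$, the upper bound tends to $\alpha$. If $d^2/K$ is bounded along a subsequence, Lemma 2 keeps $\rho_d$ away from zero there, so $W_d\not\to\alpha$.

For (iii), the limiting argument of Corollary 1 yields a rank rule with $V_d(f)\le\alpha$ and $f(0)\ge\pi$. Taking a small $t>0$ above gives $\langle f,\psi\rangle\le0$. By (7), $f(0)(\Phi-1)\le1-f(0)$, so $\pi\le1/\Phi$. ∎

**Proof of Proposition 1.** Let $U_k$ be the prior mass of the predictors preceding $k$. The intervals $[U_k,U_k+b_k]$ tile $[0,1]$, and MinSE satisfies
$$p_k\le e^\eta\int_{U_k}^{U_k+b_k}\mathbb 1\{u\le e^{-\eta}\}\,du+\tau\mathbb 1\{R_k=0\}.$$
Put $m=\min\{\lceil d/2\rceil,\lfloor e^{\eta/2}\rfloor\}$. With $\mathsf P_j$ the Legendre polynomials, let
$$\phi(u)=m^{-2}\sum_{j<m}(2j+1)\mathsf P_j(1-2u).$$
Orthogonality gives $\int_0^1\phi^2=m^{-2}$. Since $\mathsf P_j(1)=1$ and $|\mathsf P_j'|\le j(j+1)/2$ on $[-1,1]$, we have $\phi(u)\ge1-(m^2-1)u/2\ge1/2$ for $0\le u\le e^{-\eta}$.

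Thus $p_k\le g_k+\tau\mathbb 1\{R_k=0\}$, where $g_k=4e^\eta\int_{U_k}^{U_k+b_k}\phi^2$. This is a polynomial in $U_k$ of degree less than $d$. As in Theorem 1(i), $\mathbb E[g_kE_k]=\alpha\mathbb Eg_k$. Since $\sum_kg_k=4e^\eta/m^2$ and $m\ge\frac12\min\{d,e^{\eta/2}\}$, the claim follows. ∎

**Proof of Proposition 2.** The smallest of $d$ uniformly chosen sets misses with probability at most $\alpha$. Given the data, it is the overall smallest with probability $d/K$. This proves the upper bound.

For the lower bound, repeat Step 1 of Theorem 1 with $\beta=\min\{1,\alpha K/d\}\,\delta_0$. By (4), $\mathbb E[\beta(\pi(k))\mid\sigma]\le\alpha$ for $k\in I$, and the same holds for $k\notin I$. Hence $\|(P_Im_k^\beta)_+\|_1\le\delta$ for $|I|=d$.

On $\nu$, let set $k$ miss with probability $\beta(R_k)$. Add the measure $\kappa=\alpha^{-1}\sum_k\sum_{|I|=d}(P_Im_k^\beta)_+$, on which no set misses, and normalize. Since $P_I(m_k^\beta-\alpha\kappa)\le0$, conservative coverage holds. The smallest set misses with probability $\beta(0)/(1+\|\kappa\|_1)$, which tends to $\beta(0)$ as $\delta\to0$. ∎

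### A.2 Proofs of Section 4

The upper bound uses the fact that $f_\ell$ can be estimated from $\ell-1$ random comparisons, with weights bounded independently of $K$.

**Lemma 3.** Let $1\le\ell\le K$. There is a function $G$ on $\{0,\dots,\ell-1\}$, with $|G|\le256^\ell$, that has the following property. If $A$ counts the marked items in a uniform sample without replacement of $\ell-1$ out of $K-1$ items, of which $r$ are marked, then $\mathbb E\,G(A)=Kf_\ell(r)$.

*Proof.* Write $Kf_\ell=\sum_{j<\ell}c_jQ_j^K$, and set $G=\sum_{j<\ell}c_jQ_j^\ell$. Since $\mathbb E\binom Ai/\binom{\ell-1}i=\binom ri/\binom{K-1}i$, formula (5) gives $\mathbb EQ_j^\ell(A)=Q_j^K(r)$. This proves the identity.

By (5), both $|Q_j^K|$ and $|Q_j^\ell|$ are at most $8^j$ on their domains. Since $f_\ell$ is a probability vector, (6) gives $|c_j|\le(2j+1)8^j$. Therefore $|G|\le\ell^264^\ell\le256^\ell$. ∎

The lower bound uses two more lemmas. The first builds on Špalek (2008), and the second is an instance of the method of Sherstov (2011). For integers $1\le L\le t$, put $\Gamma(L,t)=17^{1+4L^2/t}$.

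**Lemma 4.** There is a vector $\psi$ on $\{0,\dots,t\}$, orthogonal to all polynomials of degree less than $L$, with $\psi(0)=1$ and $\|\psi\|_1\le\Gamma(L,t)$.

*Proof.* We first construct, for each $m\ge1$, a vector on $\{0,\dots,m^2\}$ that annihilates degrees less than $m$, equals $1$ at zero, and has norm at most $17$. For $m=1$, take $\delta_0-\delta_1$. For $m\ge2$, take $\delta_0$ minus the Lagrange weights that extrapolate to zero from the nodes $\{2\}\cup\{j^2:1\le j\le m\}$. The weight at $j^2$ has absolute value
$$\frac2{|j^2-2|}\cdot\frac{2\,m!^2}{(m-j)!\,(m+j)!}\le\frac4{|j^2-2|}.$$
Since $\sum_{j\ge2}(j^2-2)^{-1}\le1$, these sum to at most $8$. The weight at $2$ has absolute value $\prod_{j=2}^m(1+2/(j^2-2))\le e^2$. The norm is thus at most $9+e^2<17$.

Annihilating degrees less than $m$ means that the generating polynomial is divisible by $(1-z)^m$. The $a$-fold convolution therefore annihilates degrees less than $am$. It is supported on $\{0,\dots,am^2\}$, equals $1$ at zero, and has norm at most $17^a$.

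If $t\ge L^2$, take $m=L$ and $a=1$. Otherwise, take $m=\max\{1,\lfloor t/(2L)\rfloor\}$ and $a=\lceil L/m\rceil$. In both cases, $am\ge L$, $am^2\le t$ and $a\le1+4L^2/t$. ∎

**Lemma 5.** Let $t=\lfloor K/4\rfloor$, $1\le L\le t$ and $\Gamma=\Gamma(L,t)$. Let $D(S,x)$ be a matrix indexed by subsets of $[K]$, with $S$ nonempty. Suppose that $D=1$ when $S\cap x=\emptyset$, and $|D|\le1/(2\Gamma)$ otherwise. Then $\operatorname{rank}D\ge2^L/(4\Gamma^2)$.

*Proof.* Identify $4t$ elements of $[K]$ with $[t]\times\{1,2\}\times\{0,1\}$. Draw $u\in\{0,1\}^{t\times2}$, $a\in\{1,2\}^t$ and $w\in\{0,1\}^t$ uniformly and independently. Restrict $D$ to the sets
$$x_u=\{(i,j,u_{ij}):i\in[t],\ j\in\{1,2\}\},\qquad S_{a,w}=\{(i,a_i,1-w_i):i\in[t]\}.$$
Their intersection has size $|z|$, where $z_i=u_{ia_i}\oplus w_i$. The vector $z$ is uniform on $\{0,1\}^t$.

With $\psi$ from Lemma 4, define the kernel $B((a,w),u)=2^t\psi(|z|)/\binom t{|z|}$. Then
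$$\mathbb E[BD]=\sum_r\psi(r)\,\mathbb E\big[D\,\big|\,|z|=r\big]\ge\tfrac12 .$$

Expand $B=\sum_{J\subseteq[t]}c_J\chi_J(z)$ in parity functions. We have $|c_J|\le\Gamma$. The average of $\chi_J$ over $\{|z|=r\}$ is a polynomial in $r$ of degree at most $|J|$, so $c_J=0$ for $|J|<L$.

View $B$ as an operator between the $L^2$ spaces of the uniform measures, and write $J_a=\{(i,a_i):i\in J\}$. Then $(Bg)(a,w)=\sum_Jc_J\chi_J(w)\hat g(J_a)$, and Parseval's identity gives
$$\|Bg\|^2=\mathbb E_a\sum_Jc_J^2\,\hat g(J_a)^2\le\Gamma^22^{-L}\|g\|^2 .$$
The inequality holds because a given set of coordinates can equal $J_a$ for at most one $J$, and then does so with probability $2^{-|J|}$.

Since $|D|\le1$, its trace norm between these spaces is at most $\sqrt{\operatorname{rank}D}$. Hence $\frac12\le\mathbb E[BD]\le\Gamma2^{-L/2}\sqrt{\operatorname{rank}D}$. ∎

**Proof of Theorem 3.** *Upper bounds.* Fix $1\le\ell\le K$, $0<\varepsilon\le1$ and a predictor $k$. Sample $M=\lceil2K\cdot256^{2\ell}/\varepsilon^2\rceil$ uniform subsets $I_1,\dots,I_M$ of $[K]\setminus\{k\}$, each of size $\ell-1$. By Lemma 3, Hoeffding's inequality and a union bound,
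$$\Big|\frac1M\sum_{i=1}^MG(|z_{I_i}|)-Kf_\ell(|z|)\Big|\le\varepsilon\qquad\text{for all }z\in\{0,1\}^{[K]\setminus\{k\}},\tag{8}$$
except with probability at most $2^Ke^{-K}<1$. Fix subsets for which (8) holds.

Each $I_i$ splits $\mathcal X$ into at most $2^{\ell-1}$ groups, according to which members of $I_i$ precede $k$. Let $\mathcal F_k$ be the span of the indicators of all these groups. Its dimension is at most $M2^{\ell-1}\le2^{18\ell}K/\varepsilon^2$.

Given $S\ni k$, set $z_j=\mathbb 1\{j\in S,\ j\text{ precedes }k\}$, so that $|z|$ is the rank $R_k^S$ of $k$ within $S$. Let $g_k$ be the average in (8), plus $\varepsilon$, divided by $K$. Then $g_k\in\mathcal F_k$ and
$$f_\ell(R_k^S)\le g_k\le f_\ell(R_k^S)+2\varepsilon/K.$$
The ranks within $S$ are distinct, so $\sum_{k\in S}g_k\le1+2\varepsilon$. By (1), $f_\ell(0)$ times the miscoverage of the winner is at most $\sum_{k\in S}\mathbb E[g_kE_k]\le\alpha(1+2\varepsilon)$. Therefore
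$$W(\mathcal F)\le\frac{\alpha(1+2\varepsilon)}{1-e^{-\ell^2/(4K)}}\qquad\text{with dimension at most }2^{18\ell}K/\varepsilon^2.\tag{9}$$
If $\log N/\sqrt K\to\infty$, take $\varepsilon=1/K$ and $\ell=\min\{K,\lfloor\log_2N/36\rfloor\}$. This proves the "if" part of (iii).

For (i), let $\ell=\lfloor\log_2N/21\rfloor$. If $\ell=0$, use the constant functions and the bound $K\alpha$. Otherwise, split $[K]$ into $\lceil K/\ell^2\rceil$ blocks of size at most $\ell^2$. In a block of size $K'$, apply (9) with $\min\{\ell,K'\}$ in place of $\ell$ and $\varepsilon=1/2$. The dimension is at most $4\ell^22^{18\ell}\le N$, and the winner of $S$ within the block misses with probability at most $10\alpha$. The overall winner is one of the block winners, so $W(\mathcal F)\le10\alpha\lceil K/\ell^2\rceil$.

*Lower bounds.* Keep one feature value for each vector in $\{1/3,2/3\}^K$, and identify it with its set $x$ of small predictors. Let $p^S(x)$ be the rule used on $S$, and let $W$ be the worst-case miscoverage over all $S$ and all models. Misses that are independent of $X$ satisfy (1), so $W\ge\alpha$.

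For fixed $S$, maximizing the miscoverage is a finite linear program in the variables $\mathbb P\{X=x\}$ and $\mathbb P\{X=x,E_k=1\}$. Dualizing (1) gives functions $g_k^S\in\mathcal F_k$ such that
$$\sum_{k\in S}\big[\alpha g_k^S(x)+(p_k^S(x)-g_k^S(x))_+\big]\le W\qquad\text{for all }x.$$
Equivalently,
$$\alpha\sum_{k\in S}(g_k^S-p_k^S)_++(1-\alpha)\sum_{k\in S}(p_k^S-g_k^S)_+\le W-\alpha.\tag{10}$$

Define the matrix $A(S,x)=\sum_{k\in S\cap x}g_k^S(x)$. Its rows lie in the span of the functions $g(x)\mathbb 1\{k\in x\}$, with $k\in[K]$ and $g\in\mathcal F_k$. Hence $\operatorname{rank}A\le KN$. Moreover, $A=0$ when $S\cap x=\emptyset$.

For (ii), we may assume $W\le1/2$. When $S\cap x\ne\emptyset$, we have $\sum_{k\in S\cap x}p_k^S\in[3/4,1]$, so (10) gives $A\in[1/4,W/\alpha]$. Put $\lambda=4W/\alpha$. A rescaled Chebyshev polynomial $P$ of degree $j$ has $P(0)=1$ and $|P|\le2e^{-2j/\sqrt\lambda}$ on this interval.

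Take $t=\lfloor K/4\rfloor$ and $L=\lfloor\sqrt t\rfloor$, so that $\Gamma\le17^5$. With $j=\lceil8\sqrt\lambda\rceil$, the entrywise image $D=P(A)$ satisfies the hypothesis of Lemma 5. Its rank is at most $(KN+1)^j\le N^{3j}$. Thus
$$3j\log N\ge L\log2-\log(4\cdot17^{10}).$$
For $K$ above an absolute constant, this yields $W\ge c\alpha K/\log^2N$. For smaller $K$, the same bound follows from $W\ge\alpha$. Combining it with $W\ge\alpha$ proves (ii).

For the "only if" part of (iii), use the smallest-set rule. By (10), the matrix $D=1-A$ satisfies $|D|\le(W-\alpha)/\alpha$ on intersecting pairs, and its rank is at most $N^3$. Suppose that $\log N\le a\sqrt K$ along a subsequence, and take $L=\lceil5a\sqrt K\rceil$. For large $K$, we have $L\le t$, the constant $\Gamma(L,t)$ is bounded in terms of $a$, and $2^L/(4\Gamma^2)>N^3$. Lemma 5 then forces $(W-\alpha)/\alpha>1/(2\Gamma)$. ∎

### A.3 Proofs of Section 5

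**Proof of Theorem 4(i).** Set
$$\ell=\min\big\{d,\max\{1,\lfloor(\log n)/24\rfloor\}\big\},\qquad b=\lfloor d/\ell\rfloor,\qquad K'=\lceil K/b\rceil .$$
Then $\ell\le K'\le4K\ell/d$. For each calibration point, assign the predictors uniformly at random to $K'$ nonempty blocks of fixed sizes at most $b$, and choose $\ell$ blocks uniformly. The chosen blocks contain a uniformly random list of at most $d$ predictors, so they can be simulated from the record.

Let $s_{i,(0)},\dots,s_{i,(\ell-1)}$ be the scores of the winners of the chosen blocks in record $i$, listed in order of size. With $G$ from Lemma 3 for the pair $(\ell,K')$, define
$$\hat T(\theta)=\frac1{n\ell}\sum_{i=1}^n\sum_{j=0}^{\ell-1}G(j)\,\mathbb 1\{s_{i,(j)}>\theta\}.$$

Condition on a data point and its partition. The block winner of rank $r$ among all $K'$ block winners is chosen with probability $\ell/K'$. By Lemma 3, its expected weight is therefore $f_\ell(r)$, where $f_\ell$ is defined on $K'$ ranks. Rank zero is the overall winner and $f_\ell$ is a probability vector, so
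$$|\mathbb E\hat T(\theta)-T(\theta)|\le1-f_\ell(0)\le e^{-\ell^2/(4K')}\le e^{-\ell d/(16K)}.$$
An empirical distribution function has expected uniform error at most $2/\sqrt n$ (Massart, 1990). Applying this for each $j$, the error $D=\sup_\theta|\hat T(\theta)-T(\theta)|$ satisfies
$$\mathbb ED\le\varepsilon:=e^{-\ell d/(16K)}+2\cdot256^\ell/\sqrt n .$$
Since $\ell\ge\min\{d,\log n\}/48$, $256^\ell\le256n^{1/4}$ and $\Lambda\le\log n$, we have $\varepsilon\le Ce^{-c\Lambda}$.

If $\varepsilon>\alpha$, take $\hat\theta=\infty$, which satisfies both claims. Otherwise, take $\hat\theta=\inf\{\theta:\hat T(\theta)\le\alpha-\varepsilon\}$. The step function $\hat T$ is right-continuous, with limits $1$ at $-\infty$ and $0$ at $+\infty$. Hence $\hat\theta$ is finite and $T(\hat\theta)\le\alpha-\varepsilon+D$. Taking expectations proves coverage.

If $T$ is continuous, letting $\theta\uparrow\hat\theta$ also gives $T(\hat\theta)\ge\alpha-\varepsilon-D$. Thus $\mathbb E|T(\hat\theta)-\alpha|\le2\varepsilon$. ∎

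**Proof of Theorem 4(ii).** Draw $Z\in\{0,\dots,K\}$ from a law $\mu$. Give size $1/3$ to $Z$ uniformly chosen predictors and size $2/3$ to the others. Let $Y$ be independent and uniform on $[0,1]$. The small predictors have score $Y$ and the large ones have score $\sqrt Y$. Then
$$T_\mu(\theta)=1-\theta+\mu(0)\,\theta(1-\theta),\qquad0\le\theta\le1.$$
The law of a record depends on $\mu$ only through the law of the number $A$ of small predictors that it contains.

We construct two laws $\mu_0,\mu_1$ with $\Delta=|\mu_0(0)-\mu_1(0)|\ge ce^{-C\Lambda}$, such that the laws of $A$ are within $1/(2n)$ in total variation. Put $L=\lceil\log_2(4n)\rceil$, so that $\log n\le L\le6\log n$. We use the binomial moments
$$\mathbb E\Big[\binom Aj\,\Big|\,Z\Big]=\binom Zj\binom dj\Big/\binom Kj\le\frac{(Zd/K)^j}{j!},\qquad 0\le j\le d,\tag{11}$$
which are polynomials of degree $j$ in $Z$.

*Case $d\le L$.* Take the normalized positive and negative parts of the vector in Lemma 4, with parameters $(d+1,K)$. By (11), the two laws of $A$ coincide. Also, $\Delta\ge17^{-1-16d^2/K}$, and $d^2/K\le6\Lambda$.

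*Case $d>L$ and $K\le24d$.* Let $\mu_0=\delta_1$, and obtain $\mu_1$ by moving mass $1/(2n)$ to zero. Then $\Delta=1/(2n)\ge\frac12e^{-24\Lambda}$.

*Case $d>L$ and $K>24d$.* Let $t=\lfloor KL/(12d)\rfloor$. Then $L\le t\le K$ and $t\ge KL/(24d)$. Take the normalized positive and negative parts of the vector in Lemma 4, with parameters $(L,t)$. This gives $\Delta\ge17^{-1-96Ld/K}$, and $Ld/K\le6\Lambda$.

In this case, the binomial moments of $A$ agree for $j<L$. We have $\mathbb Ez^A=\sum_j\mathbb E\binom Aj(z-1)^j$, and the absolute coefficients of $(z-1)^j$ sum to $2^j$. By (11), the two laws of $A$ therefore differ in norm by at most
$$\sum_{j\ge L}\frac{(L/6)^j}{j!}\le\sum_{j\ge L}(e/6)^j\le2^{1-L}\le\frac1{2n}.$$

In all three cases, the laws of the $n$ records are within $1/2$ in total variation. We claim that, for every $\theta$,
$$|T_{\mu_0}(\theta)-\alpha|+|T_{\mu_1}(\theta)-\alpha|\ge\alpha\Delta/16.\tag{12}$$
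This is clear if the first term exceeds $\alpha/2$. Otherwise, $\theta\in[0,1]$, and the bounds $1-\theta\le T_{\mu_0}(\theta)\le2(1-\theta)$ give $\alpha/4\le1-\theta\le3/4$. The two tail functions then differ by $\Delta\theta(1-\theta)\ge\alpha\Delta/16$, which proves (12).

Integrate (12) at $\theta=\hat\theta$ against the minimum of the two laws of the records, which has mass at least $1/2$. One of the two distributions must have $\mathbb E|T(\hat\theta)-\alpha|\ge\alpha\Delta/64$. ∎
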